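# Which Label Budgets Can Be Ruled Out in Advance?

Claude

*Autonomous unpublished manuscript*

### A Ceiling on Prelabel Bounds for Selective Prediction

**Abstract.** Predictions and confidence ranks can show, before any label is read, that a budget is too small to certify which of $K$ classifiers has the lowest area under the generalized risk–coverage curve (AUGRC). We ask how far such arguments can reach. The known prelabel bound treats rivals separately and stops at half of the pool. For even $K$, we construct pools with identical predictions on which every labeling needs a fraction $1-2/K-o(1)$ of the labels. Conversely, every pool of $n$ rows has a labeling with a certificate of at most $Kn/(K+2)+K-1$ labels at tolerance $(K-1)/n$. The same fraction suffices for exact selection when each row carries a vanishing share of every comparison. The hardest pools thus allow a fraction asymptotic to $2/K$ to go unread, twice the sharp value for general additive losses. For randomly sampled rows, the constant $K/(K+2)$ is optimal for every even $K$. The proof rests on a sharp inequality for cubes inscribed in cones, which we derive from Foster's theorem on directed networks. For independent confidence orders, the best prelabel bound rises with $K$ from $1/4$ to $2-2^{2/3}$ of the pool, while a typical certificate needs $1-1/K$.

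## 1. Introduction

How large a label budget can be dismissed without seeing a label? Kuboyama (2026) fixes $K$ candidates on a pool of $n$ rows and defines $C(y)$, the fewest labels that determine the AUGRC winner when the labeling is $y$. That paper also gives a lower bound $\underline C$ that uses only predictions and ranks. Budgets from $\underline C$ upward are left undecided.

The strongest possible bound of this kind is
$$C_*=\min_y C(y).$$
With fewer than $C_*$ labels, every policy fails on every labeling. With $C_*$ labels, some policy succeeds on some labeling, so no prelabel argument can exclude that budget.

Three rows separate the two bounds. Let $A,B,C$ predict 0 everywhere, with rank weights $(5,3,1)$, $(1,5,3)$ and $(3,1,5)$, and let ties favor $A$. Their integer risks satisfy
$$r_B-r_A=-4y_1+2y_2+2y_3,\qquad r_C-r_A=-2y_1-2y_2+4y_3 .$$
The label $y_1=0$ disposes of $B$, and $y_3=1$ disposes of $C$, so $\underline C=1$. No single label certifies a winner, so $C_*=2$. Different rivals call for different evidence, and we want to know how severe this conflict can become.

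Our contributions are:

1. **Prelabel bounds have a ceiling.** Up to rounding terms, no AUGRC pool rules out a budget above $Kn/(K+2)$ (Theorem 1). For general additive losses the exact ceiling is $n-\lfloor n/K\rfloor$ (Proposition 2). The improvement comes from a geometric inequality (Theorem 2).
2. **Confidence ranks alone nearly reach it.** Pools with identical predictions can rule out every fraction below $1-2/K$. Under random sampling they attain $K/(K+2)$ (Theorem 3).
3. **The best bound can be evaluated.** A linear program computes it up to a small tolerance (Proposition 1). For independent orders we find its limit for every $K$, and also the limit of $C(y)/n$, which Kuboyama left open for $K>2$ (Theorem 4).

Section 2 fixes notation and Section 3 gives the linear program. Section 4 proves the ceiling and its sharpness. Section 5 treats independent orders, and Section 6 draws the consequences for budgets.

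## 2. Setting

Candidate $j\in\{1,\dots,K\}$ has predictions $\hat y_{ji}\in\{0,1\}$ and rank weights $w_{ji}$. A row at zero-based rank $r$ has weight $2n-1-2r$, averaged within confidence ties. Thus $0<w_{ji}<2n$ and $\sum_iw_{ji}=n^2$. The integer risk
$$r_j=\sum_iw_{ji}\mathbf 1\{\hat y_{ji}\ne y_i\}$$
is $2n^2$ times the AUGRC. The smallest risk wins, and ties go to the smaller index.

**Centered labels.** Put $x_i=2y_i-1$ and $a_{ji}=w_{ji}(1-2\hat y_{ji})$. Then
$$2r_j=n^2+\langle a_j,x\rangle. \tag{1}$$
The constant term is the same for all candidates, which is the property behind our main result. If the candidates share their predictions, binary or multiclass, we may instead take $a_j=w_j$, with $x_i=1$ for an error and $x_i=-1$ otherwise.

Write $b_{jk}=a_j-a_k$, so that $\|b_{jk}\|_\infty<4n$. Deleting a later duplicate of a candidate changes no certificate. We therefore assume that the $a_j$ are distinct and $K\ge2$.

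**Certificates.** Once the rows in $O$ are read, the least value of $2(r_j-r_k)$ over all completions is the *margin*
$$F_{jk}=\sum_{i\in O}b_{jki}x_i-\sum_{i\notin O}|b_{jki}|. \tag{2}$$
The labels certify $k$ exactly when $F_{jk}\ge0$ for $j>k$ and $F_{jk}>0$ for $j<k$ (Kuboyama, 2026, Theorem 1). They certify $k$ at tolerance $\tau>0$ when $F_{jk}\ge-4n^2\tau$ for all $j\neq k$. Let $C_*^\tau$ be the least size of a certificate at tolerance $\tau$, over all labelings.

**The pairwise bound.** Let $m_{jk}$ count the largest entries $|b_{jki}|$ needed to reach $\|b_{jk}\|_1/2$, or to exceed it if $j<k$. Kuboyama's bound is $\underline C=\min_k\max_{j\ne k}m_{jk}$. In particular, $\underline C\le\lfloor n/2\rfloor+1$ on every pool.

## 3. Treating all rivals together

Let $u_i$ and $v_i$ be the fractions of row $i$ read with $x_i=1$ and $x_i=-1$, where $u_i,v_i\ge0$ and $u_i+v_i\le1$. This *fractional reading* has size $\sum_i(u_i+v_i)$ and margins
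$$F_{jk}(u,v)=\sum_i\Big[b_{jki}(u_i-v_i)-|b_{jki}|(1-u_i-v_i)\Big]. \tag{3}$$
Define
$$z=\min_k\ \min_{u,v}\Big\{\sum_i(u_i+v_i):F_{jk}(u,v)\ge0\ \ (j\ne k)\Big\}.$$
Each of these $K$ linear programs is feasible, since $u_i=v_i=1/2$ gives zero margins. None uses the true labels.

**Proposition 1 (Prelabel LP).** *For every $k$ and every fractional reading $(u,v)$, there is a labeled set of at most $\sum_i(u_i+v_i)+K-1$ rows with*
$$F_{jk}\ge F_{jk}(u,v)-(K-1)\|b_{jk}\|_\infty\qquad(j\ne k). \tag{4}$$
*Moreover, $z\le C_*$, and $C_*^\tau\le z+K-1$ whenever $\tau\ge(K-1)/n$.*

*Proof.* Minimize the size over fractional readings whose $K-1$ margins are at least those of $(u,v)$, and choose an optimal vertex $(u',v')$. Each pair $(u_i',v_i')$ lies in a triangle.

Suppose $K$ of these pairs were not corners. Each could move both ways along a line in its triangle, and some nonzero combination of these moves would preserve all $K-1$ margins. This is impossible at a vertex. Hence at most $K-1$ rows are fractional.

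Read each fractional row with label $\operatorname{sign}(u_i'-v_i')$, choosing either label at equality. If its new contribution to $F_{jk}$ is $|b_{jki}|$, nothing is lost. Otherwise $b_{jki}(u_i'-v_i')\le0$, so its old contribution was nonpositive and the loss is at most $|b_{jki}|$. This proves (4).

Every exact certificate is feasible for one of the programs, so $z\le C_*$. The last claim follows from (4) and $\|b_{jk}\|_\infty<4n$. ∎

A feasible reading satisfies $\sum_i|b_{jki}|(u_i+v_i)\ge\|b_{jk}\|_1/2$, which gives $\underline C\le\lceil z\rceil+1$. Up to rounding and the tie rule, the LP is therefore at least as strong as the pairwise bound.

## 4. How much can be ruled out

### 4.1 General additive losses

We begin with a baseline that ignores the form of AUGRC. It also covers multiclass candidates whose predictions differ.

**Proposition 2 (Additive losses).** *Let $r_j(y)=\sum_i\ell_{ji}(y_i)$, with arbitrary real losses on a finite label set. For every partition $S_1,\dots,S_K$ of the rows, some labeling certifies some candidate $k$ exactly without reading $S_k$. Hence $C_*\le n-\lfloor n/K\rfloor$. For all $n$ and $K$, there are losses attaining this bound.*

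*Proof.* Subtract the common term $\sum_k\sum_{i\in S_k}\ell_{ki}(y_i)$ from every risk. The new risks $\tilde r_j$ have the same winners, and $\tilde r_j$ does not depend on the labels in $S_j$. Choose $(y,k)$ to minimize the pair $(\tilde r_k(y),k)$ lexicographically. If $y'$ agrees with $y$ outside $S_k$, then
$$(\tilde r_k(y'),k)=(\tilde r_k(y),k)\le(\tilde r_j(y'),j)\qquad\text{for all }j.$$
So $k$ wins at $y'$. Parts of size at least $m=\lfloor n/K\rfloor$ give the bound.

For equality, take binary labels and $r_{j+1}-r_j=j(m+1)-\frac12-\sum_iy_i$. Candidate $j$ wins exactly when $(j-1)(m+1)\le\sum_iy_i<j(m+1)$. No certificate can then leave more than $m$ rows unread. ∎

### 4.2 The ceiling for AUGRC

The extremal losses above have unequal constant terms in centered labels, which (1) forbids. For large $K$, this restriction doubles the fraction that can go unread. Put
$$p_K=\frac K{K+2},\qquad \eta=\max_{j\ne k}\frac{\|b_{jk}\|_\infty}{\|b_{jk}\|_1}.$$
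Thus $\eta$ is the largest share of any pairwise comparison carried by one row.

**Theorem 1 (Budget ceiling).** *Every AUGRC pool satisfies the following.*

*(a) $z\le p_Kn$. Hence $C_*^\tau\le p_Kn+K-1$ for $\tau\ge(K-1)/n$.*

*(b) For exact selection, $C_*\le p_Kn+(K-1)(1+\eta n)$.*

*(c) Suppose each row is read independently with probability $p_K+\varepsilon\le1$, where $\varepsilon>0$. For some fixed labeling, the sample is an exact certificate with probability at least $1-(K-1)e^{-\varepsilon^2/(2\eta)}$.*

If every two candidates differ by order $n$ in the coefficient of an average row, then $\eta n$ is bounded and the extra term in (b) is $O(K)$.

The theorem follows from a statement about arbitrary vectors.

**Theorem 2 (Cubes in winning cones).** *Let $a_1,\dots,a_K\in\mathbb R^n$ be distinct, with $K\ge2$, and put*
$$\rho_k=\max_{\xi\in[-1,1]^n}\ \min_{j\ne k}\frac{\langle a_j-a_k,\xi\rangle}{\|a_j-a_k\|_1}.$$
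*Then $\sum_k\rho_k\ge2$.*

Geometrically, $\rho_k$ is the largest $\ell_\infty$-radius of a cube that is centered in $[-1,1]^n$ and lies in the cone where $\langle a_k,\cdot\rangle$ is minimal. Collinear vectors give equality, since the two extreme ones have $\rho_k=1$ and the others have $\rho_k=0$. We prove Theorem 2 in Section 4.3.

*Proof of Theorem 1.* By Theorem 2, there are $k$ and $\xi\in[-1,1]^n$ such that $\langle b_{jk},\xi\rangle\ge\frac2K\|b_{jk}\|_1$ for all $j\ne k$. For $p=p_K+\varepsilon\le1$ with $\varepsilon\ge0$, set $u_i=p(1+\xi_i)/2$ and $v_i=p(1-\xi_i)/2$. This reading has size $pn$, and
$$F_{jk}(u,v)\ge\Big(\frac{2p}K-(1-p)\Big)\|b_{jk}\|_1=\frac{\varepsilon}{p_K}\|b_{jk}\|_1. \tag{5}$$

For (a), take $\varepsilon=0$ and apply Proposition 1.

For (b), take $\varepsilon=(K-1)\eta$. If $p_K+\varepsilon>1$, the claim is trivial. Otherwise (4), (5) and $p_K<1$ give a labeled set of at most $pn+K-1$ rows with strictly positive margins.

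For (c), draw independent labels $x_i$ with means $\xi_i$, independently of the sample. The margin $F_{jk}$ is a sum of independent terms in $[-|b_{jki}|,|b_{jki}|]$. Its mean is at least $\varepsilon\|b_{jk}\|_1$ by (5). Since $\|b_{jk}\|_2^2\le\eta\|b_{jk}\|_1^2$, Hoeffding's inequality gives $\Pr(F_{jk}\le0)\le e^{-\varepsilon^2/(2\eta)}$. Take a union bound over rivals, then fix a labeling whose failure probability is at most the average. ∎

### 4.3 From winning cones to a network

Duality assigns to each candidate a mixture of rivals that is hardest to beat. These mixtures define a Markov chain on the candidates. We show that its drifts cannot all be small.

A *balanced network* is a finite set $V$, $|V|\ge2$, with weights $c_{kj}\ge0$ for $k\neq j$ such that the positive arcs form a strongly connected graph and $\sum_jc_{kj}=\sum_jc_{jk}$ for every $k$. For $f:V\to\mathbb R$, define
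$$Df(k)=\sum_jc_{kj}\big(f(k)-f(j)\big),\qquad \Gamma f(k)=\sum_jc_{kj}\big|f(k)-f(j)\big|.$$

**Lemma 1 (Two-function inequality).** *On every balanced network, all $f,g:V\to\mathbb R$ satisfy*
$$\sum_k\Big(|Df(k)|\,\Gamma g(k)+|Dg(k)|\,\Gamma f(k)\Big)\le\|Df\|_1\,\|Dg\|_1. \tag{6}$$

*Proof. Setup.* If $Df\le0$ outside a vertex $s$, then $f$ attains its maximum at $s$. Indeed, a maximum at any other vertex spreads to its out-neighbors, and so along a path to $s$. This maximum principle shows that the kernel of $D$ consists of the constants. Balance gives $\sum_kDf(k)=0$, so the range of $D$ consists of all zero-sum functions. Balance also makes $D^{\mathsf T}$ the operator of the reversed network.

Call $f$ a *dipole* with ends $s\ne t$ if $Df=\delta_s-\delta_t$, where $\delta_s$ is the indicator of $s$. A dipole is largest at $s$ and smallest at $t$, so
$$\Gamma f(s)=\Gamma f(t)=1. \tag{7}$$

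*Reduction to dipoles.* Matching the positive and negative parts of $Df$ writes $f$ as a constant plus a nonnegative combination of dipoles, with coefficients totaling $\|Df\|_1/2$. The same holds for $g$. The left side of (6) is subadditive and positively homogeneous in each argument. It therefore suffices to prove
$$\Gamma g(s)+\Gamma g(t)+\Gamma f(s')+\Gamma f(t')\le4 \tag{8}$$
for a dipole $f$ with ends $s,t$ and a dipole $g$ with ends $s',t'$.

*Reduction to four vertices.* Let $h$ be a vertex that is not one of these ends, and put $c_h=\sum_jc_{hj}$. Delete $h$, replace each remaining $c_{kj}$ by $c_{kj}+c_{kh}c_{hj}/c_h$, and discard loops. The network stays balanced and strongly connected. Since $Df(h)=0$,
$$f(k)-f(h)=\sum_j\frac{c_{hj}}{c_h}\big(f(k)-f(j)\big).$$
Thus $Df$ is unchanged at the remaining vertices, and $\Gamma f$ cannot decrease, by the triangle inequality. The same is true of $g$. Repeating this step, we may assume $V=\{s,t,s',t'\}$. Write $N=|V|\in\{2,3,4\}$.

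*A bound at one vertex.* Fix $k$. For $l\ne k$, let $G(\cdot,l)$ be the dipole with ends $l,k$ that vanishes at $k$. Evaluating $DG(\cdot,l)$ at $k$ gives
$$\sum_{j\neq k}c_{kj}G(j,l)=1. \tag{9}$$
The matrix $(G(j,l))_{j,l\ne k}$ is the inverse of $D$ with row and column $k$ removed. Its transpose is therefore the corresponding matrix for the reversed network. The maximum principle in that network gives
$$G(j,l)\le G(j,j)=:R_{jk}.$$
Put $d_k=\sum_jc_{kj}R_{jk}$. By (9), $d_k\ge1$.

If $k\notin\{s,t\}$, then $f(j)-f(k)=G(j,s)-G(j,t)$. The identity $|\alpha-\beta|=2\max(\alpha,\beta)-\alpha-\beta$ and (9) now give
$$\Gamma f(k)\le2(d_k-1). \tag{10}$$
The same bound holds for $\Gamma g(k)$ when $k\notin\{s',t'\}$.

*Foster's inequality.* We next show that
$$\sum_kd_k\le2(N-1). \tag{11}$$
This is a nonreversible form of Foster's theorem (see Tetali, 1999), and we include a proof. Let $e_{jk}=\delta_j-\delta_k$ and $\bar D=(D+D^{\mathsf T})/2$. By balance,
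$$\sum_{k\ne j}c_{kj}\,e_{jk}e_{jk}^{\mathsf T}=2\bar D.$$
So $\bar D$ is positive semidefinite, with the constants as its kernel. Let $\bar D^+$ be its pseudoinverse. If $D\varphi=e_{jk}$, then $R_{jk}=e_{jk}^{\mathsf T}\varphi=\varphi^{\mathsf T}\bar D\varphi$. Cauchy–Schwarz gives
$$R_{jk}^2\le(e_{jk}^{\mathsf T}\bar D^+e_{jk})(\varphi^{\mathsf T}\bar D\varphi),$$
whence $R_{jk}\le e_{jk}^{\mathsf T}\bar D^+e_{jk}$. Multiplying by $c_{kj}$ and summing yields $\sum_kd_k\le2\operatorname{tr}(\bar D^+\bar D)=2(N-1)$.

*Conclusion.* Exactly $4-N$ vertices are ends of both dipoles, and each contributes 2 to (8), by (7). Every other vertex $k$ contributes at most $2(d_k-1)$, by (10). Since all $d_k\ge1$, (11) bounds the left side of (8) by
$$2(4-N)+2\sum_k(d_k-1)\le2(4-N)+2(N-2)=4.\qquad∎$$

*Proof of Theorem 2.* By the minimax theorem, each $k$ has a probability vector $(\lambda_{kj})_{j\ne k}$ with
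$$\rho_k=\Big\|\sum_{j\ne k}q_{kj}(a_j-a_k)\Big\|_1,\qquad q_{kj}=\frac{\lambda_{kj}}{\|a_j-a_k\|_1}.$$
In particular, $\rho_k\ge0$.

Consider the continuous-time chain with rates $q_{kj}$. It has no absorbing state, so it has a closed communicating class $V$ with at least two states. Let $\pi$ be its positive stationary distribution on $V$. The weights $c_{kj}=\pi_kq_{kj}$ form a balanced network.

For each coordinate $i$, let $f_i(k)=a_{ki}$. For $k\in V$,
$$\sum_i|Df_i(k)|=\pi_k\rho_k,\qquad \sum_i\Gamma f_i(k)=\pi_k.$$
Sum (6) over all ordered pairs $(f_i,f_{i'})$ and then apply Cauchy–Schwarz:
$$2\sum_{k\in V}\pi_k^2\rho_k\le\Big(\sum_{k\in V}\pi_k\rho_k\Big)^2\le\Big(\sum_{k\in V}\pi_k^2\rho_k\Big)\Big(\sum_{k\in V}\rho_k\Big).$$
The $a_k$ are distinct, so some $f_i$ is nonconstant on $V$ and has $Df_i\ne0$. Hence $\sum_{k\in V}\pi_k^2\rho_k>0$, and division gives $\sum_{k\in V}\rho_k\ge2$. ∎

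### 4.4 Confidence orders that nearly reach the ceiling

The hard pools arrange the candidates in a cycle. On most rows, a candidate's rank lies midway between the ranks given by its two neighbors. Any label on such a row then favors one of those neighbors.

**Theorem 3 (Hard pools).** *Fix an even $K$ and positive tolerances $\tau_n\to0$. There are pools with identical predictions, no confidence ties and $\eta=O(1/n)$ for which:*

*(a) $C_*\ge C_*^{\tau_n}\ge\big(\max\{\tfrac12,\,1-\tfrac2K\}-o(1)\big)n$.*

*(b) If rows are read independently with a fixed probability $p<p_K$, then with probability tending to one, no labeling of the sample is a certificate, even at tolerance $\tau_n$.*

*Proof. Construction.* Let $A=\lceil n\sqrt{\tau_n}\rceil$, so that $A=o(n)$ and $n\tau_n=o(A)$. Let $T(t)$ be the distance from the integer $t$ to $K\mathbb Z$. Number the rows $0,\dots,n-1$. Every candidate predicts 0, and candidate $k$ accepts rows in increasing order of the key
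$$\sigma_k(i)=i+KA\,T(i+k).$$
This map translates each residue class modulo $K$ within itself, so the keys are distinct. The largest shift is $H=K^2A/2$. Call row $i$ *interior* if $H\le i<n-H$.

*Ranks.* Among the integers in $[0,n)$ with residue $\phi$, those that are not keys are exactly the first $A\,T(\phi+k)$. They all lie below $H$, and their total number over all residues does not depend on $k$. An interior row has its key in $[H,n)$, so its rank is its key minus this total. Consequently,
$$b_{jki}=-2KA\big(T(i+j)-T(i+k)\big)\qquad\text{for interior }i. \tag{12}$$

Every row's rank is within $H$ of its index, so $|b_{jki}|\le4H$ on all rows. The interior rows with $i+k\equiv0\pmod K$ give $\|b_{jk}\|_1\ge2KA\lfloor(n-2H)/K\rfloor$. Hence $\eta=O(1/n)$.

*Two neighboring rivals.* Fix a target $k$ and consider rivals $k\pm1$, with indices modulo $K$. Since $K$ is even, $T$ changes by exactly one at each step. By (12), both coefficients on an interior row have magnitude $2KA$. They have opposite signs unless $i+k\equiv0\pmod{K/2}$. Call these exceptional interior rows *turning rows*.

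Suppose that $n_1$ interior rows are unread and $n_2$ turning rows are read. The $2H$ noninterior rows contribute at most $8H^2$ to either margin. For any labels,
$$\tfrac12(F_{k+1,k}+F_{k-1,k})\le2KA(n_2-n_1)+8H^2.$$
A certificate for $k$ at tolerance $\tau_n$ therefore requires
$$n_1\le n_2+K^3A+\frac{2n^2\tau_n}{KA}=n_2+o(n). \tag{13}$$
Now $n_1\ge n-|O|-o(n)$, while $n_2\le2n/K+1$ and $n_2\le|O|$. This proves (a).

In (b), $n_1/n\to1-p$ and $n_2/n\to2p/K$ in probability, for each of the $K$ targets. The assumption $p<p_K$ means $1-p>2p/K$, so (13) fails. ∎

## 5. Independent confidence orders

For identical predictions and independent uniform orders, $\underline C/n\to1/4$ for every fixed $K$ (Kuboyama, 2026). The best prelabel bound does depend on $K$.

Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$, and put
$$Z_K=\frac1{K-1}\max\Big\{\sum_{j>1}(U_j-U_1)_+,\ \sum_{j>1}(U_1-U_j)_+\Big\}.$$
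This variable has no atoms, and $\mathbb EZ_K>\mathbb E(U_2-U_1)_+=1/6$. We may therefore define $t_K>0$ and $\beta_K$ by
$$\mathbb E\big[Z_K\mathbf 1\{Z_K>t_K\}\big]=\tfrac16,\qquad\beta_K=\Pr(Z_K>t_K).$$

**Theorem 4 (Random orders).** *Fix $K\ge2$. With identical predictions and independent uniform confidence orders:*

*(a) Both $z/n$ and $C_*/n$ tend to $\beta_K$ in probability.*

*(b) The sequence $\beta_K$ is nondecreasing, $\beta_2=1/4$, and $\beta_K\to2-2^{2/3}\approx0.413$.*

*(c) If the errors are iid Bernoulli$(q)$, $0<q<1$, independent of the orders, then $C(y)/n\to1-1/K$ in probability.*

*Proof. Setup.* Generate the orders from independent uniform confidence scores $U_{ji}$, and take $a_j=w_j$. The Glivenko–Cantelli theorem gives $\max_{j,i}|w_{ji}/(2n)-U_{ji}|=o_P(1)$. Since $\mathbb E|U_1-U_2|=1/3$, uniformly over fractional readings,
$$\frac{F_{jk}(u,v)}{4n^2}=\frac1n\sum_i\Big[u_i(U_{ji}-U_{ki})_++v_i(U_{ki}-U_{ji})_+\Big]-\frac16+o_P(1). \tag{14}$$
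Let $Z_{ki}$ be the copy of $Z_K$ formed from row $i$ with target $k$.

*Lower bound in (a).* Take an optimal reading, of size $z$, and average (14) over rivals. This gives
$$\frac16-o_P(1)\le\frac1n\sum_i(u_i+v_i)Z_{ki}\le t_K\frac zn+\frac1n\sum_i(Z_{ki}-t_K)_+.$$
For each $k$, the last average tends to $1/6-t_K\beta_K$. Hence $C_*/n\ge z/n\ge\beta_K-o_P(1)$.

*Upper bound in (a).* For small $\varepsilon>0$, choose $t<t_K$ with $\Pr(Z_K>t)=\beta_K+\varepsilon$. Read the rows with $Z_{1i}>t$. Set $x_i=1$ when the first sum defining $Z_{1i}$ is the larger, and $x_i=-1$ otherwise. This rule is symmetric in the rivals. Each normalized margin in (14) therefore tends to $\mathbb E[Z_K\mathbf 1\{Z_K>t\}]-1/6>0$. So $C_*/n\le\beta_K+\varepsilon+o_P(1)$.

*Dependence on $K$.* For every $t>0$ we have $1/6\le t\beta_K+\mathbb E(Z_K-t)_+$, with equality at $t_K$. Thus
$$\beta_K=\max_{t>0}\frac{1/6-\mathbb E(Z_K-t)_+}{t}.$$
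The pair of averages defining $Z_{K+1}$ is the mean of the $K$ pairs obtained by omitting one rival. By convexity, $\mathbb E(Z_{K+1}-t)_+\le\mathbb E(Z_K-t)_+$, so $\beta_{K+1}\ge\beta_K$. For $Z_2=|U_1-U_2|$, integration gives $t_2=1/2$ and $\beta_2=1/4$.

As $K\to\infty$, $Z_K\to M^2/2$ almost surely, where $M=\max(U_1,1-U_1)$ is uniform on $[1/2,1]$. On that interval,
$$\mathbb E\big[\tfrac12M^2\mathbf 1\{M>m\}\big]=\frac{1-m^3}3.$$
This is strictly decreasing and equals $1/6$ at $m=2^{-1/3}$. Bounded convergence gives $t_K\to m^2/2$, and then $\beta_K\to2(1-m)=2-2^{2/3}$.

*Typical certificates.* Rewrite (2) as
$$F_{jk}=\langle b_{jk},x\rangle-2\sum_{i\notin O}(b_{jki}x_i)_+,$$
and put $W_{ki}=\sum_{j\ne k}\big(x_i(U_{ji}-U_{ki})\big)_+$. We have $W_{ki}=0$ when $k$ has the highest score on an error or the lowest score on a correct row. This event has probability $q/K+(1-q)/K=1/K$.

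Scores and weights order the candidates alike on all but $o_P(n)$ rows, by the uniform approximation in the setup. So, for each $k$, a fraction $1/K+o_P(1)$ of the rows satisfy $b_{jki}x_i\le0$ for all $j$. Omitting these rows for the winner changes none of its margins. This proves the upper bound in (c).

Conversely, $\sum_ib_{jki}=0$. Given the orders, $\langle b_{jk},x\rangle$ therefore has mean zero and variance at most $4n^3$, so it is $o_P(n^2)$. Every certificate for $k$ must then satisfy $\sum_{i\notin O}W_{ki}=o_P(n)$. For fixed $\delta>0$, its unread fraction is at most $\Pr(W_{k1}\le\delta)+o_P(1)$. This holds for all $K$ targets, and the probability decreases to $1/K$ as $\delta\downarrow0$. ∎

## 6. Using the bounds

**Checking a budget.** For exact selection, a budget below $z$ is impossible. A budget of at least $z+K-1$ succeeds on some labeling at tolerance $(K-1)/n$. At that tolerance, no further study of the predictions and ranks can exclude it.

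**Budgets that need no check.** Theorem 1 applies before the candidates are even trained. Kuboyama's image experiments use $K=3$, $n=10{,}000$ and $\tau=5\times10^{-4}$. With these parameters, no confidence scores can make a budget of 6,002 labels impossible in advance.

The table lists limiting fractions of the pool.

| $K$ | Most that $\underline C$ can exclude | Excluded on the pools of Theorem 3 | AUGRC ceiling (Theorem 1) | Additive-loss ceiling (Proposition 2) |
|---|---|---|---|---|
| 2 | 1/2 | 1/2 | 1/2 | 1/2 |
| 4 | 1/2 | 1/2 | 2/3 | 3/4 |
| 8 | 1/2 | 3/4 | 4/5 | 7/8 |
| 16 | 1/2 | 7/8 | 8/9 | 15/16 |

## 7. Related work

The model, the stopping test and the pairwise bound are due to Kuboyama (2026), as are the $K=2$ limits $1/4$ and $1/2$. Proposition 1 adapts that paper's vertex rounding to a program in which the labels are also variables. The quantity $C_*$ is the minimum, over inputs, of certificate complexity (Buhrman and de Wolf, 2002). Deshpande et al. (2014) study the expected cost of finding certificates for linear threshold functions. Sui and Tang (2026) compute hindsight certificates for top-$k$ selection when candidates share no observations. Those results concern a given input or input distribution. We bound what a pool can force on all labelings at once.

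Theorem 2 belongs to the family of inradius inequalities of Bang (1951) and Kadets (2005). The closest result valid for the cube is Corollary 3.3 of Akopyan and Karasev (2012): if the minimum of finitely many affine functions partitions a convex body, the cells contain homothets of the body whose ratios sum to at least one. In our notation this says $\sum_k\rho_k/(1+\rho_k)\ge1$, which gives $\max_k\rho_k\ge1/(K-1)$. For linear functions, Theorem 2 raises this to $2/K$. Proposition 2 is a discrete counterpart of their result, and its extremal choice is in the spirit of Bang's lemma (see Ambrus, 2023).

Bezdek and Schneider (2010) show that spherically convex bodies covering a sphere have inradii summing to at least $\pi$. This implies the Euclidean analogue of Theorem 2, by a comparison of spherical volumes. Label counts require the cube, for which we use a network argument.

Vertex elimination and comparison with the symmetrized network are standard. Inequality (11) goes back to Foster (1949) for undirected networks and to Tetali (1999) for general chains. In the undirected case, $1-d_k/2$ is the resistance curvature of Devriendt and Lambiotte (2022). To our knowledge, Lemma 1 and Theorem 2 are new.

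## 8. Discussion

Pairwise reasoning cannot exclude much more than half of a pool. Joint reasoning can exclude all but a fraction $2/K$, even when the candidates make identical predictions. To first order in $1/K$ it can go no further, because every AUGRC candidate distributes the same total weight. Theorem 1(b), Theorem 1(c) and the bound $z\le p_Kn$ use only this property. They therefore also hold for the area under the risk–coverage curve and for selective error at a common fixed coverage.

**Limitations.** The ceiling concerns the most favorable labeling and does not promise savings on the actual one. For freely chosen rows and even $K\ge4$, we leave a gap between $1-2/K$ and $1-2/(K+2)$. The constant is shown to be exact only for $K=2$ and, under random sampling, for even $K$. For exact selection on pools where one row carries a constant share of a comparison, Theorem 1(b) can be vacuous, and we prove only the bound of Proposition 2. We have not computed $z$ on fitted models.
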